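\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\MSD}{\mathrm{MSD}}

\begin{document}

\title{Limits on the Harm and the Benefit of Transmission Errors in Bounded-Degree LMS Adaptive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transmission errors can raise or lower the steady-state mean-square deviation (MSD) of diffusion least-mean squares (LMS) networks. This article determines how large the effect can be and which combining rules are exposed to it. We assume bounded degrees, white Gaussian regressors, and local memoryless rules whose self-weights and mean weights are bounded below. Errors are independent over time and of the data, with bounded dependence across nodes. We prove a dichotomy. If the mean combining matrix is reversible on every network, then the MSD stays within a constant factor of that of error-free uniform averaging, for every topology, every number of nodes $N$, and every step-size up to half of a known stability bound. Otherwise there are networks and small step-sizes for which the MSD is larger by a factor of order $N$, and others for which it is smaller by a factor of order $\sqrt N/\log^4N$. Both exponents of $N$ are optimal.

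Rules that renormalize unequal weights over the received packets, such as the relative degree and relative variance rules, fall in the second class. This is so even when all links fail independently with the same probability $p$, for every $0<p<1$. Giving the lost weight to the receiver restores the uniform guarantee in that case. When independent errors have unknown, link-dependent probabilities, the guarantee can still be attained. On networks without leaves, any rule of our class that attains it must discard all packets of an iteration whenever one of them is lost.
\end{abstract}

\section{Introduction}

A sensor network that estimates a common parameter by diffusion adaptation needs no fusion center. Each node averages the estimates of its neighbors and then takes an LMS step on its own data \cite{lopes,cattivelli}. With suitable weights and a small step-size, $N$ cooperating nodes reach a steady-state MSD about $N$ times smaller than that of a node working alone \cite{limits}. We call this ratio the cooperation gain. Wireless links drop packets, so a designer has to know whether the gain survives in a large network.

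Ghazanfari-Rad and Labeau \cite{source} computed the exact steady-state MSD of diffusion LMS when each node combines only the estimates it has received. They found a stability bound that does not involve the error probabilities. They also observed that the MSD need not increase with the error probability: in their seven-node example it is smallest at probability $0.06$. Finally, they proposed an enhanced relative degree rule and tested it by simulation. Their work raises two questions. How much can errors hurt or help as the network grows? Which combining rules are safe against them?

Existing robustness results do not settle these questions. Zhao and Sayed \cite{async} treat a fixed network with small step-sizes. They compare it with a deterministic network that uses the \emph{mean} weights, which can differ from the error-free weights. Fagnani and Zampieri \cite{fz} analyze two ways of compensating for lost packets in average consensus. Frasca and Hendrickx \cite{fh} bound the error of randomized consensus by $O(1/N)$, assuming that the mean matrix is doubly stochastic. The role of the Perron vector in large networks, and its response to localized perturbations, are studied in \cite{gj,cf}. A loss of linear speedup was recently shown for stochastic Push-Pull on designed periodic digraphs \cite{wang}. Protocols with running sums tolerate packet losses \cite{hvd}, but they require additional memory.

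We answer both questions for bounded-degree networks and local memoryless rules, under the data model of \cite{source} and assumptions (A1)--(A3) below. The deciding property is reversibility of the mean combining matrix. If it holds on every network, errors change the MSD by at most a constant factor (Theorem~\ref{th:rev}). If it fails on even one network, then attaching $O(\log N)$ nodes to any network with spare degree reduces its small-step-size gain to a constant (Theorem~\ref{th:harm}). On other networks the same failure yields a gain polynomially larger than that of every fixed symmetric combining matrix (Theorem~\ref{th:help}). For the relative degree rule and any uniform error probability $0<p<1$, for example, we obtain
\[
\frac{c}{\sqrt N}\le \frac{\MSD\text{ with errors}}{\MSD\text{ without errors}}\le CN .
\]
Suitable networks and step-sizes attain the upper bound up to a constant and the lower bound up to a factor $\log^4N$. These are extremal networks, and we make no claim about typical deployments.

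Several ideas come from earlier work. A random mixture of drift-free walks can have a drift, as in Parrondo's games \cite{parrondo}. Deliberately designed nonreversible chains can give a square-root speedup \cite{dhn,clp}. Here both effects are produced by packet losses with identical statistics on all links. Our control of the random weights builds on the dissipation argument of \cite{fh}. Our reference gain is a version of the effective number of neighbors of \cite{vogels}, and the use of covering trees for local algorithms goes back to \cite{angluin}.

Section~\ref{sec:analysis} formulates the problem and proves the dichotomy. Section~\ref{sec:rules} applies it to the rules of \cite{source} and examines the shape of the MSD curve. Section~\ref{sec:improve} identifies the safe rules. Section~\ref{sec:num} gives a numerical example, and Section~\ref{sec:con} concludes. The longer derivations are in the appendices.

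\section{Analysis of Diffusion LMS with Local Combining Rules}
\label{sec:analysis}

\subsection{Problem Formulation}

Fix $D\ge3$ and $\kappa\ge1$. A \emph{network} is a connected simple graph on $N\ge2$ nodes in which each node has at most $D$ neighbors. Each node has a type and each directed link has a label. Types and labels are chosen freely from two fixed sets, which may be singletons. The type of node $k$ determines its regressor and noise variances $\sigma_{u_k}^2,\sigma_{v_k}^2\in[1/\kappa,\kappa]$. A label may record an error probability. We write $\mathcal N_k$ for the set consisting of $k$ and its neighbors, and $n_k=|\mathcal N_k|$.

Let $\mathcal S_{k,i}\subseteq\mathcal N_k$ consist of $k$ and the neighbors whose packets reach $k$ at time $i$. To estimate $\boldsymbol w^o\in\mathbb R^M$ from $d_{k,i}=\boldsymbol u_{k,i}^T\boldsymbol w^o+v_{k,i}$, node $k$ computes
\begin{equation}
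\boldsymbol\phi_{k,i}=\sum_{l\in\mathcal S_{k,i}}a_{k,l,i}\boldsymbol w_{l,i},\qquad
\boldsymbol w_{k,i+1}=\boldsymbol\phi_{k,i}+\mu\boldsymbol u_{k,i}\big(d_{k,i}-\boldsymbol u_{k,i}^T\boldsymbol\phi_{k,i}\big).
\end{equation}
The regressors are zero-mean, jointly Gaussian and i.i.d.\ over time, with $E[\boldsymbol u_{k,i}\boldsymbol u_{l,i}^T]=\rho_{kl}\sigma_{u_k}\sigma_{u_l}I_M$ and $\rho_{kk}=1$. The noises are zero-mean and independent across nodes, across time, and of the regressors. The matrices $A_i=[a_{k,l,i}]$ are nonnegative with unit row sums, i.i.d.\ over time, and independent of the data. Throughout,
\[
0<\mu\le\mu_0=\frac1{(M+2)\kappa},
\]
which is half of the stability bound of \cite{source} for the largest admissible regressor variance.

The \emph{depth-$r$ view} of node $k$ is the rooted tree of non-backtracking walks of length at most $r$ from $k$, with their types and labels. It describes what an anonymous node can learn in $r$ rounds of exchanges. For instance, the depth-$2$ view contains the types and degrees of the neighbors.

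A combining rule together with an error model specifies the law of $A_i$ on every network. Write $P=E[A_i]$. We call such a specification a \emph{scheme} if there are constants $r\ge1$, $\alpha>0$ and $B\ge1$ with the following properties.
\begin{itemize}
\item[(A1)] For each neighbor $l$ of $k$, the mean weight $P_{kl}$ is determined by the depth-$r$ view of $k$ with the branch of $l$ marked.
\item[(A2)] $a_{k,k,i}\ge\alpha$ almost surely, and $P_{kl}\ge\alpha$ for each neighbor $l$ of $k$.
\item[(A3)] Each row of $A_i$ is correlated with at most $B$ rows, itself included.
\end{itemize}
The positive constants $c,C$ may change from line to line. They, and the constants implied by $O(\cdot)$ and $\asymp$, depend on the scheme, including $D$ and $\kappa$. They never depend on the network, $\mu$, $M$ or $\rho_{kl}$.

Let $\pi$ be the left Perron vector of $P$, scaled so that $\min_k\pi_k=1$. Put $K=\max_k\pi_k$ and $\bar\pi=\pi/\sum_k\pi_k$. The matrix $P$ is reversible if $\pi_kP_{kl}=\pi_lP_{lk}$ for all $k,l$. For linked nodes define
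\[
b(k,l)=\log(P_{kl}/P_{lk}),\qquad |b(k,l)|\le\log(1/\alpha).
\]
Kolmogorov's criterion \cite{kelly} states that $P$ is reversible if and only if $b$ sums to zero around every simple cycle. We call a scheme \emph{reversible} if $P$ is reversible on every network.

The global MSD is $\MSD=\lim_i N^{-1}\sum_kE\|\boldsymbol w^o-\boldsymbol w_{k,i}\|^2$. Let $\MSD^{\rm nc}$ be its value without cooperation, that is, for $A_i=I$. Let $0=\omega_1<\omega_2\le\dots\le\omega_N$ be the eigenvalues of the graph Laplacian $\mathcal L$. The cooperation gain and the reference gain are
\begin{equation}
\Gamma=\frac{\MSD^{\rm nc}}{\MSD},\qquad
\Gamma^\circ=\Big(\frac1N\sum_{j=1}^N\frac{\mu}{\mu+\omega_j}\Big)^{-1}.
\end{equation}
The reference gain depends only on the graph and the step-size, and it tends to $N$ as $\mu\to0$.

\subsection{Mean-Square Analysis}

Let $\Sigma_i$ have entries $E[(\boldsymbol w^o-\boldsymbol w_{k,i})^T(\boldsymbol w^o-\boldsymbol w_{l,i})]$, and put $\epsilon_k=\mu\sigma_{u_k}^2$. Gaussian moment factoring gives, as in \cite{source},
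\begin{align}
[\Sigma_{i+1}]_{kl}&=\eta_{kl}\,E[A_i\Sigma_iA_i^T]_{kl}+M\mu^2\sigma_{u_k}^2\sigma_{v_k}^2\,\mathbf 1_{\{k=l\}},\label{eq:rec}\\
\eta_{kl}&=(1-\epsilon_k)(1-\epsilon_l)+(M+1)\rho_{kl}^2\epsilon_k\epsilon_l.\nonumber
\end{align}
Since $(M+2)\epsilon_k\le1$, we have
\[
\tfrac13\le\lambda_-:=1-2\kappa\mu\ \le\ \eta_{kl}\ \le\ \lambda_+:=1-\mu/\kappa .
\]
The recursion (\ref{eq:rec}) is therefore a contraction with nonnegative coefficients. Its limit is entrywise increasing in the $\eta_{kl}$ and in the forcing terms. Define
\[
\Phi_t=A_{t-1}\cdots A_0,\qquad \Phi_0=I,\qquad J(\lambda)=\frac1N\sum_{t\ge0}\lambda^tE\|\Phi_t\|_F^2 .
\]
Then $M\mu^2\kappa^{-2}J(\lambda_-)\le\MSD\le M\mu^2\kappa^2J(\lambda_+)$. Taking $A_i=I$ gives $\MSD^{\rm nc}\asymp M\mu$, and hence
\begin{equation}
\label{eq:sand}
\frac{c}{\mu J(\lambda_+)}\le\Gamma\le\frac{C}{\mu J(\lambda_-)}.
\end{equation}
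This step does not use (A1)--(A3). Appendix~\ref{app:basic} deduces that every network satisfies
\begin{equation}
\label{eq:range}
\frac cN\le\frac{\Gamma}{\Gamma^\circ}\le C\sqrt N .
\end{equation}

The same appendix proves three estimates that involve only the Markov chain with transition matrix $P$. Let $E_k\tau_z$ be its mean time to reach node $z$ from node $k$. Then
\begin{align}
\Gamma&\le C\bar\pi_z^{-2}\exp\big(8\kappa\mu\max_kE_k\tau_z\big)\quad\text{for every node }z,\label{eq:trap}\\
\liminf_{\mu\to0}\Gamma&\ge c\big/\max_k\bar\pi_k,\label{eq:flat}\\
J(\lambda)&\le K\Big(1+\frac{BK}\alpha\Big)\sum_{t\ge0}\lambda^t\max_{k,l}(P^t)_{kl}.\label{eq:heat}
\end{align}

\subsection{Reversible Schemes}

We first show that a reversible scheme has a uniformly bounded Perron vector. Take a shortest path $k_0,\dots,k_n$ between two nodes of a network. Reversibility gives
\[
\log(\pi_{k_n}/\pi_{k_0})=\sum_{j=1}^nb(k_{j-1},k_j).
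\]
If $n=1$, this is at most $\log(1/\alpha)$. If $n\ge2$, form a second network as follows. Delete the links at $k_0$ and $k_n$ that are not on the path, add the link $\{k_0,k_n\}$, and keep the component containing the path.

For $r<j<n-r$, the node $k_j$ is at distance greater than $r$ from both ends, so its view is unchanged. By (A1), at most $2r+2$ terms of the sum change. In the second network the path and the new link form a cycle, around which $b$ sums to zero. The unchanged terms therefore sum to at most $(2r+3)\log(1/\alpha)$. Adding the remaining terms of the original sum yields
\begin{equation}
\label{eq:K}
K\le\alpha^{-(4r+5)} .
\end{equation}

Appendix~\ref{app:rev} shows that, on any network where $P$ is reversible and $K$ is bounded,
\begin{equation}
\label{eq:spec}
J(\lambda)\asymp\frac1N\sum_{j=1}^N\frac1{1-\lambda+\omega_j},\qquad \tfrac13\le\lambda<1 .
\end{equation}
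Combining (\ref{eq:sand}), (\ref{eq:K}) and (\ref{eq:spec}) proves the first half of the dichotomy.

\begin{theorem}
\label{th:rev}
For a reversible scheme, $c\Gamma^\circ\le\Gamma\le C\Gamma^\circ$ on every network and for every $0<\mu\le\mu_0$.
\end{theorem}

Error-free uniform averaging, $a_{k,l,i}=1/n_k$, is a reversible scheme. Thus $\Gamma^\circ$ is, up to constants, the gain of the error-free network.

\subsection{Loss of the Cooperation Gain}

Now let the scheme be nonreversible. Some network then has a simple cycle, of length $L$ say, around which $b$ sums to a number $\Delta>0$. We unroll this cycle into a tree.

The universal cover of the network is the tree of all non-backtracking walks from one node, with the inherited types and labels. Each of its nodes has the same view as the node it covers. Going $m$ times around the cycle lifts to a simple path $s_0,\dots,s_{mL}$ in the cover, which we call the \emph{spine}. Keep the nodes within distance $r$ of the spine, and delete the branches that leave it at $s_0$ and $s_{mL}$. We call the resulting tree the \emph{ratchet} $\mathcal R_m$. It has at most $Cm$ nodes, and its two ends are leaves.

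Suppose a network contains $\mathcal R_m$ and meets it only at its ends. The nodes $s_j$ with $r<j<mL-r$ keep the views of the corresponding cycle nodes. By (A1),
\begin{equation}
\label{eq:ratchet}
\sum_{j=i+1}^{i'}b(s_{j-1},s_j)=\frac{(i'-i)\Delta}L+O(1),\qquad 0\le i<i'\le mL,
\end{equation}
uniformly in $m$.

We use three standard facts about irreducible chains. First, linked nodes satisfy $\pi_l\ge\pi_kP_{kl}\ge\alpha\pi_k$. Second, if the link $\{k,l\}$ is a bridge and $U$ is the side containing $k$, then balance of the stationary flow and Kac's return-time formula \cite{lp} give
\begin{equation}
\label{eq:bridge}
\pi_kP_{kl}=\pi_lP_{lk},\qquad E_k\tau_l=\frac{\pi(U)}{\pi_kP_{kl}} .
\end{equation}
In particular, $\pi$ restricted to $U$ is stationary for the chain that stays at $k$ instead of moving to $l$.

Third, we use the tree formulas \cite{pt}. Give a rooted spanning forest the product of the transition probabilities along its edges, directed toward the roots. Then $\pi_o$ is proportional to the total weight of the spanning trees rooted at $o$. Also, $E_k\tau_o$ is the total weight of the two-tree forests in which $o$ is a root and $k$ lies in the other tree, divided by the total weight of the spanning trees rooted at $o$. Each row of $P$ contributes at most one factor to each product. Changing the off-diagonal entries of boundedly many rows by bounded factors therefore changes $\bar\pi$ and all mean hitting times by bounded factors.

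Let $G$ be a network of $N$ nodes, each with fewer than $D$ neighbors. Let $T_G=\max_{k,l}E_k\tau_l$ for its mean matrix, and let $o$ maximize its Perron vector. Form $G'$ by linking $o$ to the end $s_0$ of $\mathcal R_m$, where $m=\lceil(\log N)/\Delta\rceil$, and put $z=s_{mL}$. Within $G$, only rows at distance at most $r$ from $o$ change. The second and third facts show that, in $G'$,
\[
\pi(G)\le CN\pi_o,\qquad \max_{k\in G}E_k\tau_o\le CT_G .
\]
By (\ref{eq:ratchet}) and (\ref{eq:bridge}), $\pi_{s_j}\asymp e^{j\Delta/L}\pi_o$. The same estimate holds on the boundedly many nodes that hang from $s_j$. Hence $\pi(\mathcal R_m)\le C\pi_z$ and $\pi_z\ge cN\pi_o$, so $\bar\pi_z\ge c$.

Formula (\ref{eq:bridge}) also gives $E_o\tau_{s_0}\le CN$ and $E_{s_j}\tau_{s_{j+1}}\le C(1+Ne^{-j\Delta/L})$. From a side branch, the spine is reached in bounded mean time. Summing gives $\max_kE_k\tau_z\le C(N+T_G)$, and (\ref{eq:trap}) proves the following.

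\begin{theorem}
\label{th:harm}
Let the scheme be nonreversible, and let $G$ be any network of $N$ nodes, each with fewer than $D$ neighbors. One can attach to $G$, by a single link, a tree of at most $C\log N$ nodes such that the enlarged network satisfies
\[
\Gamma\le C\qquad\text{for all }\ 0<\mu\le\min\{\mu_0,\,1/(N+T_G)\}.
\]
In particular, the lower bound in (\ref{eq:range}) is attained up to a constant as $\mu\to0$.
\end{theorem}

For example, let $D\ge5$ and let $G$ be a square torus of identical nodes and links. Then $P$ is a lazy simple random walk, and both $T_G$ and $\sum_{j\ge2}1/\omega_j$ are $O(N\log N)$ \cite{lp}. At step-sizes of order $1/(N\log N)$, (\ref{eq:spec}) gives $\Gamma\asymp N$. After $O(\log N)$ nodes are attached, the gain at the same step-size is bounded. The order $\log N$ cannot be reduced here. A tree of $n$ nodes leaves $\max_k\bar\pi_k\le C\alpha^{-n}/N$, so the small-step-size gain is still at least $c\alpha^nN$ by (\ref{eq:flat}).

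\subsection{Gain Beyond the Error-Free Network}

Ratchets can also be joined into a ring, where they produce a circulation and no accumulation of weight. To turn this circulation into averaging, we attach trees of all dyadic sizes.

The network $G_h$ consists of $2^h$ units in cyclic order. Unit $n\in\{1,\dots,2^h\}$ contains a \emph{hub} node and a copy of $\mathcal R_m$, with $s_0$ linked to this hub and $s_{mL}$ linked to the next hub. A path of $r$ further nodes starts at the hub. Its far end is linked to the root of a complete binary tree, whose height is the exponent of the largest power of two dividing $n$. Nodes and links outside the ratchets have one fixed type and label. By (\ref{eq:ratchet}) we can fix $m$, independently of $h$, so that $b$ sums to at least $1$ from each hub to the next. The number of nodes is $N\asymp h2^h$.

The hubs and spines form the only cycle of $G_h$, which we call the ring. The views of ring nodes do not reach the binary trees, so their rows of $P$ repeat from unit to unit. By (\ref{eq:bridge}), $\pi$ restricted to the ring is stationary for a rotation-invariant chain, and so it also repeats from unit to unit.

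In a binary tree, every node outside the top $r$ and bottom $r$ levels has the view of the $3$-regular tree. These nodes give one common mean weight to each neighbor. Thus $b$ vanishes on all but $O(1)$ links of any root-to-leaf path. It follows that $K\le C$, uniformly in $h$.

Appendix~\ref{app:spread} proves that the chain $P$ on $G_h$ spreads almost linearly in time:
\begin{equation}
\label{eq:spread}
\max_{k,l}(P^t)_{kl}\le C\Big(\frac{h^2}t+2^{-h}\Big),\qquad t\ge1 .
\end{equation}
Take $\mu=1/N$, so that $1-\lambda_+=1/(\kappa N)$. Then (\ref{eq:heat}) gives
\[
J(\lambda_+)\le C\big(1+h^2\log(\kappa N)+2^{-h}N\big)\le Ch^3,
\]
and (\ref{eq:sand}) gives $\Gamma\ge cN/h^3$.

To bound $\Gamma^\circ$, test $\mathcal L$ on vectors that are constant on each unit. By the Courant--Fischer theorem, $\omega_j$ is at most the $j$th Laplacian eigenvalue of a cycle of $2^h$ nodes. Hence $\omega_j\le10j^24^{-h}$ for $j\le2^h$. For large $h$, at least $\lfloor2^h/\sqrt N\rfloor\ge c\sqrt N/h$ eigenvalues are therefore at most $10\mu$, and $\Gamma^\circ\le Ch\sqrt N$. Since $h\asymp\log N$, we have completed the dichotomy.

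\begin{theorem}
\label{th:help}
For every nonreversible scheme there are networks with arbitrarily large $N$ on which, at the step-size $\mu=1/N$,
\[
\Gamma\ge\frac{cN}{\log^3N},\qquad \Gamma^\circ\le C\sqrt N\log N .
\]
In particular, the upper bound in (\ref{eq:range}) is attained up to a factor $C\log^4N$.
\end{theorem}

No fixed symmetric combining matrix $A$ achieves this gain, even with global optimization and perfect links. Indeed, $I-A\preceq\mathcal L$, so $NJ(\lambda)\ge\sum_j(1-\lambda+2\omega_j)^{-1}$ and $\Gamma\le C\Gamma^\circ$. The improvement also costs nothing in mean convergence rate. When all regressor variances equal $\sigma_u^2$, that rate is $1-\mu\sigma_u^2$ for every scheme.

\section{Combining Rules under Transmission Errors}
\label{sec:rules}

\subsection{Uniform and Collision-Based Error Probabilities}

The rules written out in \cite{source} have the form
\begin{equation}
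\label{eq:prop}
a_{k,l,i}=\frac{\theta_l}{\sum_{j\in\mathcal S_{k,i}}\theta_j},\qquad l\in\mathcal S_{k,i}.
\end{equation}
We let $\theta_l$ be any function of the type and degree of $l$ that is bounded above and away from zero. Packets are lost independently on the directed links. A packet sent to $k$ is lost with probability $q_k$, a function of the type and degree of $k$ with $0<q_k\le q_+<1$. This covers uniform error probabilities and the degree-dependent collision probabilities of \cite{source}. Assumptions (A1)--(A3) hold with $r=2$ and $B=1$.

Without errors, (\ref{eq:prop}) is reversible, with $\pi_k\propto\theta_k\sum_{j\in\mathcal N_k}\theta_j$. With errors, it remains reversible if $\theta$ takes a single value on nodes with at least two neighbors. In that case each node of a cycle gives equal mean weights to its two cycle neighbors.

Suppose instead that two such kinds of node have weights $y<z$. Take a triangle $k,l,m$ in which $l$ is of the first kind and $m$ is of the second. Give $k$ exactly one more neighbor $j$, which may be of either kind. Attach leaves to $l$, $m$ and $j$ to obtain the required degrees. Rows $l$ and $m$ of $P$ do not depend on the kind of $j$. However, Appendix~\ref{app:ratio} shows that
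\begin{equation}
\label{eq:ratio}
\left.\frac{P_{kl}}{P_{km}}\right|_{\theta_j=y}>\left.\frac{P_{kl}}{P_{km}}\right|_{\theta_j=z}.
\end{equation}
Kolmogorov's criterion therefore fails on the triangle in at least one of the two networks.

\begin{theorem}
\label{th:prop}
Under the error model of this subsection, the scheme (\ref{eq:prop}) is reversible if and only if $\theta$ takes a single value on nodes with at least two neighbors.
\end{theorem}

The relative degree rule $\theta_l=n_l$ is thus nonreversible, even with identical sensors. So is the relative variance rule $\theta_l=\sigma_{v_l}^{-2}$, as soon as two noise levels are available. So is the enhanced relative degree rule $\theta_l=n_l(1-q_l)$ of \cite{source}, unless this product happens to be constant on nodes with at least two neighbors. We now apply Theorem~\ref{th:rev} to the error-free rule, and (\ref{eq:range}) and Theorems~\ref{th:harm} and~\ref{th:help} to the rule with errors.

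\begin{corollary}
\label{cor:main}
For any nonreversible scheme in Theorem~\ref{th:prop}, let $Q$ be the MSD with errors divided by the MSD without errors, on the same network and at the same step-size. Then $c/\sqrt N\le Q\le CN$ for all networks and all $\mu\le\mu_0$. There are arbitrarily large networks with $Q\ge cN$ for all sufficiently small $\mu$. There are also arbitrarily large networks with $Q\le C\log^4N/\sqrt N$ at $\mu=1/N$.
\end{corollary}

\subsection{Shape of the MSD Curve}

We next show that the nonmonotonicity observed in \cite{source} can follow any prescribed finite pattern. Consider the relative variance rule with uniform error probability $p$ on a chain of nodes, and put $\Theta_j=\theta_{j-1}+\theta_j+\theta_{j+1}$. Conditioning on the packet from the other neighbor gives
\[
P_{j,j\pm1}=(1-p)\,\theta_{j\pm1}\frac{\theta_j+\theta_{j\pm1}+p\theta_{j\mp1}}{(\theta_j+\theta_{j\pm1})\Theta_j}.
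\]
Hence, away from the ends of the chain,
\[
\frac{\pi_{j+1}}{\pi_j}=\frac{\theta_{j+1}\Theta_{j+1}}{\theta_j\Theta_j}\cdot\frac{\theta_j+\theta_{j+1}+p\theta_{j-1}}{\theta_j+\theta_{j+1}+p\theta_{j+2}} .
\]
Let the weights be periodic, with a period made of blocks $(1,1,y,z)$, where $y,z$ may vary between blocks. The first factor telescopes over a period. Collecting the second factors shows that $\log\pi$ increases over one period by the sum, over its blocks, of
\begin{equation}
\label{eq:F}
F_{y,z}(p)=\log\frac{(2+pz)(1+y+p)(1+z+py)}{(2+py)(1+y+pz)(1+z+p)} .
\end{equation}

Let $\mathcal P_+$ and $\mathcal P_-$ be disjoint compact subsets of $(0,1)$, and let $\varepsilon>0$. Appendix~\ref{app:dense} finds finitely many blocks with $y,z\in[1/(1+\varepsilon),1]$ whose sum $F$ satisfies
\begin{equation}
\label{eq:sign}
F\ge1\ \text{ on }\mathcal P_+,\qquad F\le0\ \text{ on }\mathcal P_-\cup\{0\}.
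\end{equation}
Take a network $G$ of $N$ nodes, each with unit noise variance and fewer than $D$ neighbors. Attach a chain of $\lceil\log N\rceil$ periods to one node. Every node $k$ of $G$ sees only unit weights, so it gives a common mean weight $\gamma_k\in[\alpha,1]$ to each neighbor. Therefore $\pi_k\propto1/\gamma_k$ on $G$.

In the $j$th period of the chain, $\pi$ is comparable to $e^{jF(p)}$ times its value on $G$. For $p\in\mathcal P_+$, the last node of the chain thus has $\bar\pi\ge c$. For $p\in\mathcal P_-\cup\{0\}$, we have $\max_k\bar\pi_k\le C/N$. The constants are uniform over these $p$, so (\ref{eq:trap}) and (\ref{eq:flat}) give the following.

\begin{theorem}
\label{th:shape}
Let $\mathcal P_+,\mathcal P_-\subset(0,1)$ be disjoint and compact, and let $\varepsilon>0$. To any network of $N$ nodes, each with unit noise variance and fewer than $D$ neighbors, one can attach a chain of at most $C\log N$ nodes with noise variances in $[1,1+\varepsilon]$ so that the following holds. The relative variance rule with independent errors of uniform probability $p$ satisfies
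\[
\limsup_{\mu\to0}\Gamma\le C\quad(p\in\mathcal P_+),\qquad
\liminf_{\mu\to0}\Gamma\ge cN\quad(p\in\mathcal P_-\cup\{0\}).
\]
The constants depend only on $\mathcal P_\pm$, $\varepsilon$, $D$ and $\kappa$.
\end{theorem}

With interlacing finite sets and a small step-size, the MSD curve alternates any prescribed number of times between the noncooperative order $M\mu$ and the centralized order $M\mu/N$.

\section{Performance Improvement}
\label{sec:improve}

By Theorems~\ref{th:rev} and~\ref{th:harm}, a scheme guarantees $\Gamma\ge c\Gamma^\circ$ for all networks and step-sizes exactly when it is reversible. We now construct such schemes from any reversible error-free scheme $[a^0_{kl}]$, with Perron vector $\pi^0$. This may be any rule (\ref{eq:prop}) without errors, or the Metropolis rule.

Suppose first that the loss probability $q_k$ depends only on the receiver, as in Section~\ref{sec:rules}. Let node $k$ keep the weight $a^0_{kl}$ for each received packet and add the weights of the lost packets to its self-weight. This is the biased compensation method of \cite{fz}. It gives $P_{kl}=(1-q_k)a^0_{kl}$ for $l\ne k$, which is reversible with $\pi_k\propto\pi^0_k/(1-q_k)$. Theorem~\ref{th:rev} therefore applies under both the uniform and the collision-based error probabilities of \cite{source}.

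Suppose next that packets from $l$ to $k$ are lost independently with arbitrary probabilities $p_{k,l}\in\mathcal P$. Here $\mathcal P\subseteq[0,p_+]$ has at least two elements, and $p_+<1$. We regard these probabilities as the link labels. Call a rule \emph{oblivious} if its weights $a_{kl}(\mathcal S)$ depend only on the received set $\mathcal S$ and on the depth-$r$ view with the labels erased. One such rule is the \emph{all-or-nothing rule}
\begin{equation}
\label{eq:aon}
\boldsymbol\phi_{k,i}=\begin{cases}\sum_{l\in\mathcal N_k}a^0_{kl}\boldsymbol w_{l,i},&\mathcal S_{k,i}=\mathcal N_k,\\ \boldsymbol w_{k,i},&\text{otherwise,}\end{cases}
\end{equation}
where $a^0_{kl}$ does not use the labels. Its mean weights are $P_{kl}=\chi_ka^0_{kl}$ for $l\ne k$, where $\chi_k=\prod_{j\in\mathcal N_k\setminus\{k\}}(1-p_{k,j})\ge(1-p_+)^D$. It is reversible with $\pi_k\propto\pi_k^0/\chi_k$, whatever the error probabilities are.

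Discarding correctly received packets looks wasteful, but it cannot be avoided. Let an oblivious rule define a reversible scheme. Let $k$ be a node of a network without leaves, and let $l\ne m$ be two of its neighbors. Regard the depth-$(r+1)$ view of $k$ as a network. The branches of $l$ and $m$ both reach depth $r+1$, so we can link a node of that depth in one branch to such a node in the other. The root keeps its depth-$r$ view, and hence its weights $a_{kj}(\mathcal S)$. It now lies on a cycle through $l$ and $m$.

Vary the error probabilities of the links entering $k$, with all others fixed. Only row $k$ of $P$ changes. By Kolmogorov's criterion, $P_{kl}=\gamma P_{km}$ for a constant $\gamma>0$. In other words,
\[
\sum_{\mathcal S}\big(a_{kl}(\mathcal S)-\gamma a_{km}(\mathcal S)\big)\prod_{j\in\mathcal S\setminus\{k\}}(1-p_{k,j})\prod_{j\in\mathcal N_k\setminus\mathcal S}p_{k,j}=0 .
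\]
The left side is affine in each $p_{k,j}$, and each variable ranges over at least two values. It therefore vanishes identically. Evaluating it at zero--one points gives $a_{kl}(\mathcal S)=\gamma a_{km}(\mathcal S)$ for every $\mathcal S$. If $m\notin\mathcal S$, the right side is zero, so every other neighbor $l$ also receives zero weight.

\begin{theorem}
\label{th:aon}
Let errors be independent with arbitrary link probabilities in a set $\mathcal P\subseteq[0,p_+]$, where $p_+<1$ and $|\mathcal P|\ge2$. The all-or-nothing rule (\ref{eq:aon}) satisfies $\Gamma\asymp\Gamma^\circ$ for all networks, all such probabilities and all $\mu\le\mu_0$. Conversely, suppose an oblivious rule satisfies (A2) and guarantees $\Gamma\ge c\Gamma^\circ$ in all these cases. Then, on every network without leaves, it gives zero weight to all neighbors of a node whenever one packet to that node is lost.
\end{theorem}

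A node with $d$ neighbors and loss probability $p$ then combines in only a fraction $(1-p)^d$ of the iterations, so the constants deteriorate as $D$ grows. Exact knowledge of the probabilities avoids the discarding. One can give a received packet the weight $a^0_{kl}(1-p_+)/(1-p_{k,l})$ and keep the remainder as self-weight. The resulting mean weights $(1-p_+)a^0_{kl}$ are reversible. This is a form of inverse-probability weighting; a renormalized form is used for lossy gossip in \cite{ipw}.

\section{Numerical Example}
\label{sec:num}

The ratchet can be strong at low loss rates. Consider the relative variance rule on a chain whose noise variances repeat the pattern $10^{-2},10^{-2},10^{-4},10^{-6}$. These values lie in the range used in the first experiment of \cite{source}. They correspond to $y=10^2$ and $z=10^4$ in (\ref{eq:F}). Table~\ref{tab} lists the factor by which the Perron weight grows every four nodes. The entries are evaluations of the exact formula, not simulations.

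\begin{table}[htbp]
\caption{Growth of the Perron weight per period}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Error probability $p$ & $0$ & $0.001$ & $0.01$ & $0.1$ & $0.5$\\
\hline
$\exp F_{y,z}(p)$ & $1$ & $5.20$ & $17.09$ & $7.68$ & $1.92$\\
\hline
\end{tabular}
\end{table}

With perfect links, all interior periods have equal influence. With one percent packet loss, two identical interior sensors twenty hops apart differ in influence by a factor above $10^6$.

\section{Conclusion}
\label{sec:con}

For local memoryless combining on bounded-degree networks under (A1)--(A3), reversibility of the mean matrix is necessary and sufficient for keeping the error-free cooperation gain up to a constant on all networks. Without it, transmission errors can multiply the MSD by order $N$ or divide it by nearly $\sqrt N$, and neither exponent can be improved. Renormalizing unequal weights over the received packets destroys reversibility. Compensating at the receiver preserves it for receiver-dependent errors, and all-or-nothing combining preserves it for unknown link-dependent errors. We have not determined the correct logarithmic factor in Theorem~\ref{th:help}. Errors that are correlated over time, and typical random deployments in the plane, also remain open.

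\appendices

\section{Derivation of (\ref{eq:range})--(\ref{eq:heat})}
\label{app:basic}

\emph{Bound (\ref{eq:range}).} Each row of $\Phi_t$ is a probability vector, and $\Phi_0=I$. Hence
\[
\max\Big\{1,\frac1{N(1-\lambda)}\Big\}\le J(\lambda)\le\frac1{1-\lambda},
\]
and (\ref{eq:sand}) gives $c\le\Gamma\le C\min\{N,1/\mu\}$. Also $\Gamma^\circ\le N$, because $\omega_1=0$.

Put $R=\min\{N,\lceil\mu^{-1/2}\rceil\}$. Any node $k$ lies in a connected set of $R$ nodes. For $f\in\mathbb R^N$, some node $l$ of this set has $|f_l|\le\|f\|/\sqrt R$, and it is joined to $k$ by fewer than $R$ links. The Cauchy--Schwarz inequality gives
\[
f_k^2\le\Big(\frac{\|f\|}{\sqrt R}+\sqrt{R\,f^T\mathcal Lf}\Big)^2\le\Big(\frac1{\mu R}+R\Big)f^T(\mu I+\mathcal L)f .
\]
Thus $\mu[(\mu I+\mathcal L)^{-1}]_{kk}\le1/R+\mu R\le5/R$, and $\Gamma^\circ\ge\frac15\min\{N,\mu^{-1/2}\}$. Since $\min\{N,1/\mu\}\le\sqrt N\min\{N,\mu^{-1/2}\}$, we obtain (\ref{eq:range}).

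\emph{Bound (\ref{eq:trap}).} Let $Z_k=\sum_t\lambda^t(P^t)_{kz}$. The Markov property gives $Z_k=E_k[\lambda^{\tau_z}]Z_z\le Z_z$. Since $\sum_k\bar\pi_kZ_k=\bar\pi_z/(1-\lambda)$, it follows that $Z_z\ge\bar\pi_z/(1-\lambda)$. Now $E\Phi_t=P^t$, so Jensen's inequality gives
\[
J(\lambda)\ge\min_k\sum_t\lambda^t(P^t)_{kz}^2\ge(1-\lambda)\min_kZ_k^2\ge\frac{\bar\pi_z^2}{1-\lambda}\,\lambda^{2\max_kE_k\tau_z}.
\]
Take $\lambda=\lambda_-$, use $\lambda\ge e^{-2(1-\lambda)}$ on $[1/3,1]$, and apply (\ref{eq:sand}).

\emph{Dissipation.} Following the idea of \cite{fh}, we bound the fluctuations by the loss of disagreement. For a fixed $x\in\mathbb R^N$ and a copy $A=[a_{kl}]$ of $A_i$, put
\[
\mathcal E_k(x)=\sum_lP_{kl}(x_l-x_k)^2,\qquad \mathcal E(x)=\sum_k\pi_k\mathcal E_k(x),\qquad \zeta=(A-P)x .
\]
The variance of $x$ under row $k$ of $A$ is at least $a_{kk}\sum_la_{kl}(x_l-x_k)^2$. By (A2),
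\begin{equation}
\label{eq:diss}
E(Ax)_k^2\le\sum_lP_{kl}x_l^2-\alpha\mathcal E_k(x).
\end{equation}
Moreover, $E\zeta_k^2\le E((Ax)_k-x_k)^2\le\mathcal E_k(x)$. If $\Omega$ is positive semidefinite, then $2|\Omega_{kl}\zeta_k\zeta_l|\le\Omega_{kk}\zeta_k^2+\Omega_{ll}\zeta_l^2$. Hence (A3) gives
\begin{equation}
\label{eq:fluct}
E[\zeta^T\Omega\zeta]\le B\sum_k\Omega_{kk}\mathcal E_k(x).
\end{equation}
Fix a node $j$, and let $x_t$ be column $j$ of $\Phi_t$, so that $x_{t+1}=A_tx_t$. Multiplying (\ref{eq:diss}) by $\pi_k$ and summing over $k$ and $t$ yields
\begin{equation}
\label{eq:total}
\sum_{t\ge0}E\,\mathcal E(x_t)\le\pi_j/\alpha .
\end{equation}

\emph{Bound (\ref{eq:flat}).} The sequence $\bar\pi^Tx_t$ is a martingale. Applying (\ref{eq:fluct}) with $\Omega=\bar\pi\bar\pi^T$, and then (\ref{eq:total}), gives
\[
E(\bar\pi^Tx_t)^2\le(1+B/\alpha)\,\bar\pi_j\max_k\bar\pi_k .
\]
By (\ref{eq:total}) and connectivity, the difference between $\bar\pi^Tx_t$ and each entry of $x_t$ tends to zero in mean square. Summing over $j$ gives $\limsup_tN^{-1}E\|\Phi_t\|_F^2\le(1+B/\alpha)\max_k\bar\pi_k$. The same bound holds for $\limsup_{\lambda\to1}(1-\lambda)J(\lambda)$, and (\ref{eq:sand}) applies.

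\emph{Bound (\ref{eq:heat}).} Let $\Pi=\operatorname{diag}(\pi)$, and from now on set
\[
\Omega=\sum_t\lambda^t(P^t)^T\Pi P^t,\qquad S_j=\sum_t\lambda^tE[x_t^T\Pi x_t].
\]
Then $NJ(\lambda)\le\sum_jS_j$ and $\lambda P^T\Omega P=\Omega-\Pi$. With $\zeta_t=(A_t-P)x_t$, the latter identity gives
\[
\lambda E[x_{t+1}^T\Omega x_{t+1}]=E[x_t^T\Omega x_t]-E[x_t^T\Pi x_t]+\lambda E[\zeta_t^T\Omega\zeta_t].
\]
Multiply by $\lambda^t$, sum over $t$, and use (\ref{eq:fluct}):
\begin{equation}
\label{eq:S}
S_j\le\Omega_{jj}+B\sum_t\lambda^t\sum_k\Omega_{kk}E\,\mathcal E_k(x_t).
\end{equation}
Since $1\le\pi_k\le K$, (\ref{eq:total}) gives $S_j\le(1+BK/\alpha)\max_k\Omega_{kk}$. Finally, stationarity gives $\sum_l\pi_l(P^t)_{lk}^2\le\pi_k\max_l(P^t)_{lk}$. This bounds $\Omega_{kk}$ and proves (\ref{eq:heat}).

\section{Derivation of (\ref{eq:spec})}
\label{app:rev}

Let $P$ be reversible, with eigenvalues $\beta_1\ge\dots\ge\beta_N$. The constants here may depend on $K$. The Rayleigh quotient of $I-P$ is
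\[
\sum_{\{k,l\}}\pi_kP_{kl}(f_k-f_l)^2\Big/\sum_k\pi_kf_k^2,
\]
so $1-\beta_j\asymp\omega_j$ by the Courant--Fischer theorem. By (A2), $1+\beta_j\ge2\alpha$. Hence $1-\lambda\beta_j^2\asymp1-\lambda+\omega_j$, and it suffices to prove
\[
NJ(\lambda)\asymp\operatorname{tr}(I-\lambda P^2)^{-1}.
\]
The lower bound follows from $E\|\Phi_t\|_F^2\ge\|P^t\|_F^2\ge\operatorname{tr}P^{2t}$.

For the upper bound, reversibility gives $\Omega=\Pi(I-\lambda P^2)^{-1}$. We will show that $S_j\le C\Omega_{jj}$ for each $j$. Let $W=\Pi(I-\lambda P^2)$, which is symmetric and positive definite, and put $g_k=(W^{-1})_{kk}$. Then $\Omega_{kk}=\pi_k^2g_k$.

We first check that $g$ varies slowly. Each column of the Green matrix $(I-\lambda P^2)^{-1}$ is largest on the diagonal, by the Markov property. Thus $(W^{-1})_{kl}\le g_l$, and by symmetry $(W^{-1})_{kl}\le g_k$. For linked nodes $k,l$ and any $f$,
\[
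f^TWf\ge\lambda\pi_k(P^2)_{kl}(f_k-f_l)^2\ge\tfrac13\alpha^2(f_k-f_l)^2 .
\]
Consequently,
\[
|g_k-g_l|\le g_k+g_l-2(W^{-1})_{kl}=\max_{f\ne0}\frac{(f_k-f_l)^2}{f^TWf}\le\Lambda:=\frac3{\alpha^2}.
\]

Now let $V(x)=\sum_k\pi_kg_kx_k^2$. By (\ref{eq:diss}), reversibility and the Cauchy--Schwarz inequality,
\begin{align*}
EV(Ax)-V(x)+\alpha\sum_k\pi_kg_k\mathcal E_k(x)
&\le-\frac12\sum_{k,l}\pi_kP_{kl}(g_k-g_l)(x_k^2-x_l^2)\\
&\le\Lambda\sqrt{\mathcal E(x)\,x^T\Pi x}.
\end{align*}
Apply this to $x_t$, multiply by $\lambda^t$, and sum. Since $V\ge0$, we have $\sum_t\lambda^tE[V(x_t)-V(x_{t+1})]\le V(x_0)=\pi_jg_j$. The Cauchy--Schwarz inequality and (\ref{eq:total}) then give
\[
\alpha\sum_t\lambda^t\sum_k\pi_kg_kE\,\mathcal E_k(x_t)\le\pi_jg_j+\Lambda\sqrt{\pi_jS_j/\alpha}.
\]
Substituting in (\ref{eq:S}) yields $S_j\le C\Omega_{jj}+C\sqrt{S_j}$. As $S_j$ is finite and $\Omega_{jj}\ge1$, this implies $S_j\le C\Omega_{jj}$. Summing over $j$ proves the upper bound.

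\section{Derivation of (\ref{eq:spread})}
\label{app:spread}

Consider the chain $P$ on $G_h$, and fix $0\le j\le h$. Call a node of a binary tree \emph{high} if its height above the leaves is at least $j$. Let $Y$ be the set of nodes within distance $r+1$ of a high node.

\emph{Step 1: the mean time to reach $Y$ is at most $Ch2^j$.} From a node outside the ring, cross successive bridges toward the ring until the ring or $Y$ is reached. By (\ref{eq:bridge}) and $K\le C$, a bridge with $|U|$ nodes behind it takes mean time at most $C|U|$. No high node lies behind these bridges. Their sizes $|U|$ grow geometrically inside a binary tree, and there are only $O(1)$ other bridges on the route. The total mean time is at most $C2^j$.

The hubs whose indices are divisible by $2^j$ belong to $Y$ and cut the ring into arcs. An arc, together with everything hanging from its interior, has at most $C(j+1)2^j$ nodes. Number the nodes of an arc in the forward direction. By the gambler's-ruin formula, the probability of going from an interior node $k$ to the forward end without returning to $k$ is
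\[
P_{k,k+1}\Big/\sum_i\prod_{l=1}^i\frac{P_{k+l,k+l-1}}{P_{k+l,k+l+1}},
\]
where $i\ge0$ ranges over the values for which $k+i$ is interior. The products are at most $Ce^{-ci}$, because $b$ sums to at least $1$ over each unit. This probability is therefore at least $c$.

It follows that each interior node is visited at most $C$ times on average before $Y$ is reached. By (\ref{eq:bridge}), each visit starts an excursion off the ring whose mean length is at most $C$ times the number of nodes hanging there. Summing over the arc proves the claim. Markov's inequality and (A2) now show that, from any node, a high node is reached within $Ch2^j$ steps with probability at least $c$.

\emph{Step 2: descent to the leaves.} Start at a high node $y$. With probability at least $c$, the chain reaches a leaf within $Ch$ steps without leaving the subtree rooted at $y$. To see this, let it first move straight down $r+1$ levels, or to a leaf if one is nearer. This has probability at least $\alpha^{r+1}$.

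Outside the top and bottom $r$ levels, a downward move is twice as likely as an upward move, and the downward drift is at least $\alpha$. The chain thus reaches the bottom $r$ levels before rising above its current level with probability at least $1/2$. The mean time until one of these events occurs is at most $h/\alpha$. So the descent succeeds within $4h/\alpha$ steps with probability at least $1/4$. The last levels cost a further factor of at least $\alpha^r$.

By (A1), automorphisms of the subtree rooted at $y$ preserve $P$. Given that such a descent occurs, and given its duration, the final position is therefore uniform on the leaves below $y$. There are at least $2^j$ of them. This distribution is bounded entrywise by $2^{-j}\pi$. Since $\pi$ is stationary, all later distributions are bounded entrywise by $K2^{-j}$.

\emph{Step 3: repeated trials.} Divide time into windows of length $t_j=\lceil Ch2^j\rceil$. In each window, wait for the first visit to a high node during its first half, and then attempt the descent of Step 2. For large enough $C$, this succeeds within the window with probability at least $c$, whatever the past. Applying the strong Markov property at the first success gives
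\[
(P^t)_{kl}\le K2^{-j}+(1-c)^{\lfloor t/t_j\rfloor}.
\]
Choose an integer $C'$ with $(1-c)^{C'}\le1/2$, and take the largest $j\le h$ with $t\ge C'ht_j$. The second term is then at most $2^{-h}$, and $2^{-j}\le C(h^2/t+2^{-h})$. If no such $j$ exists, then $t\le Ch^2$ and (\ref{eq:spread}) is trivial.

\section{Derivation of (\ref{eq:ratio})}
\label{app:ratio}

Write $a=\theta_k$, $\xi=\theta_j$, $p=q_k$ and $\bar p=1-p$. Neither $a$ nor $p$ depends on the kind of $j$. Let $X$ equal $0$ with probability $p$ and $\xi$ with probability $\bar p$. Then
\[
\frac{P_{kl}}{\bar py}=E\Big[\frac p{a+y+X}+\frac{\bar p}{a+y+z+X}\Big],\qquad
\frac{P_{km}}{\bar pz}=E\Big[\frac p{a+z+X}+\frac{\bar p}{a+y+z+X}\Big].
\]
Put $s=a+y$, $t=a+z$, and
\[
f(x)=\frac1{(s+x)(t+x)},\qquad g(x)=\frac p{t+x}+\frac{\bar p}{t+y+x}.
\]
Subtracting the two expectations gives
\[
\frac{zP_{kl}}{yP_{km}}=1+p(z-y)H(\xi),\qquad H(\xi)=\frac{pf(0)+\bar pf(\xi)}{pg(0)+\bar pg(\xi)} .
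\]
It remains to show that $H(y)>H(z)$. After clearing positive denominators, the difference is
\[
p\bar pf(0)g(0)\Big[\frac{f(y)-f(z)}{f(0)}-\frac{g(y)-g(z)}{g(0)}\Big]+\bar p^2\big[f(y)g(z)-f(z)g(y)\big].
\]
The second bracket is positive, because
\[
\frac{g(x)}{f(x)}=p(s+x)+\bar p\Big(a+x+\frac{yz}{a+x+y+z}\Big)
\]
is strictly increasing for $x\ge0$.

For the first bracket, let $\psi(x)=x(z-y)/((x+y)(x+z))$. This function decreases for $x\ge\sqrt{yz}$, and $t>\sqrt{yz}$. The quantity $(g(y)-g(z))/g(0)$ is a weighted average of $\psi(t)$ and $\psi(t+y)$, so it is at most $\psi(t)$. On the other hand,
\[
\frac{f(y)-f(z)}{f(0)}=\psi(t)\,\frac{s(s+t+y+z)}{(s+y)(s+z)}>\psi(t),
\]
because the numerator of the last fraction exceeds its denominator by $st-yz>0$. Both brackets are positive, which proves (\ref{eq:ratio}).

\section{Derivation of (\ref{eq:sign})}
\label{app:dense}

We show that the functions $F_{y,z}$, with $y,z\in[1/(1+\varepsilon),1]$, span a dense subspace of the continuous functions on $\mathcal P_+\cup\mathcal P_-$. By the Hahn--Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ on this set which annihilates all of them is zero.

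The function $(y,z)\mapsto\int F_{y,z}\,d\nu$ is real-analytic on $(0,\infty)^2$ and vanishes on a square, so it vanishes everywhere. As $z\to\infty$, $F_{y,z}(p)$ converges to $\log((1+y+p)/(2+py))$, uniformly on the support of $\nu$. Passing to this limit and differentiating in $y$ gives
\[
\int\frac{d\nu(p)}{y+1+p}=\int\frac{d\nu(p)}{y+2/p},\qquad y>0 .
\]
Expanding in powers of $1/y$ shows that $\int f(1+p)\,d\nu=\int f(2/p)\,d\nu$ for every polynomial $f$, and hence for every continuous $f$. The values $1+p$ and $2/p$ lie in disjoint compact sets, since $1+p<2<2/p$. We may choose $f$ arbitrarily on the first set and zero on the second. Thus $\nu=0$.

Some finite rational combination of the $F_{y,z}$ is therefore at least $1$ on $\mathcal P_+$ and at most $-1$ on $\mathcal P_-$. Clear its denominators, and use $F_{z,y}=-F_{y,z}$ to make all coefficients nonnegative integers. The result is a sum over blocks. Finally, $F_{y,z}(0)=0$ for all $y,z$, which completes (\ref{eq:sign}).

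\begin{thebibliography}{99}

\bibitem{lopes} C.~G. Lopes and A.~H. Sayed, ``Diffusion least-mean squares over adaptive networks: Formulation and performance analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~7, 2008.

\bibitem{cattivelli} F.~S. Cattivelli and A.~H. Sayed, ``Diffusion LMS strategies for distributed estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~3, 2010.

\bibitem{limits} X.~Zhao and A.~H. Sayed, ``Performance limits for distributed estimation over LMS adaptive networks,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~10, 2012.

\bibitem{source} S.~Ghazanfari-Rad and F.~Labeau, ``Formulation and steady-state analysis of LMS adaptive networks for distributed estimation in the presence of transmission errors,'' arXiv:1310.7368, 2013.

\bibitem{async} X.~Zhao and A.~H. Sayed, ``Asynchronous adaptation and learning over networks,'' Parts II and III, \emph{IEEE Trans. Signal Process.}, vol.~63, no.~4, 2015. arXiv:1312.5438 and arXiv:1312.5439.

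\bibitem{fz} F.~Fagnani and S.~Zampieri, ``Average consensus with packet drop communication,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~1, 2009.

\bibitem{fh} P.~Frasca and J.~M. Hendrickx, ``On the mean square error of randomized averaging algorithms,'' \emph{Automatica}, vol.~49, no.~8, 2013. arXiv:1111.4572.

\bibitem{gj} B.~Golub and M.~O. Jackson, ``Na\"ive learning in social networks and the wisdom of crowds,'' \emph{Amer. Econ. J.: Microeconomics}, vol.~2, no.~1, 2010.

\bibitem{cf} G.~Como and F.~Fagnani, ``Robustness of large-scale stochastic matrices to localized perturbations,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~2, no.~2, 2015. arXiv:1309.0158.

\bibitem{wang} F.~Wang, Y.~He, S.~Alghunaim, and K.~Yuan, ``On the limits of stochastic Push-Pull over time-varying digraphs,'' arXiv:2610.32422, 2026.

\bibitem{hvd} C.~N. Hadjicostis, N.~H. Vaidya, and A.~D. Dom\'inguez-Garc\'ia, ``Robust distributed average consensus via exchange of running sums,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~6, 2016.

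\bibitem{parrondo} G.~P. Harmer and D.~Abbott, ``Losing strategies can win by Parrondo's paradox,'' \emph{Nature}, vol.~402, p.~864, 1999.

\bibitem{dhn} P.~Diaconis, S.~Holmes, and R.~M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol.~10, no.~3, 2000.

\bibitem{clp} F.~Chen, L.~Lov\'asz, and I.~Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1999.

\bibitem{vogels} T.~Vogels, H.~Hendrikx, and M.~Jaggi, ``Beyond spectral gap: The role of the topology in decentralized learning,'' in \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{angluin} D.~Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1980.

\bibitem{kelly} F.~P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{lp} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. American Mathematical Society, 2017.

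\bibitem{pt} J.~Pitman and W.~Tang, ``Tree formulas, mean first passage times and Kemeny's constant of a Markov chain,'' \emph{Bernoulli}, vol.~24, no.~3, 2018.

\bibitem{ipw} C.~A.~S. Hewa Kaluannakkage and R.~Buyya, ``Asynchronous decentralized federated learning over lossy wireless links via reception- and age-aware aggregation,'' arXiv:2606.10774, 2026.

\end{thebibliography}

\end{document}
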